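\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cl}{{\sf cl}}

\title{Paths to Strong Stability under Matroid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a market with ties and matroid constraints has a strongly stable
matching. We ask whether the agents can reach one by resolving blocking edges
one at a time. If an agent without room for a new edge drops a single worst
edge that it can replace, then the answer is no, already for three doctors and
two hospitals. Under this rule, reachability from a given matching is NP-hard
for capacities at most two, and for general matroids a deterministic algorithm
needs exponentially many independence queries. If instead every agent drops all
the worst edges of the circuit that the new edge closes, then the answer is yes.
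Polynomially many steps suffice from every matching, for arbitrary matroids and
on arbitrary graphs, bipartite or not. In the many-to-one model, only the
hospital side has to follow the second rule.
\end{abstract}

\section{Introduction}

In the model of Gale and Shapley~\cite{GS62}, a matching is stable if no two
agents would rather be matched with each other. For preferences with ties,
Irving~\cite{I94} distinguished weak stability, strong stability, and
super-stability. Under strong stability, a pair blocks a matching if neither
member loses and at least one gains. Some markets have no strongly stable
matching. Kamiyama~\cite{K22} showed how to find one, or report that there is
none, in polynomial time when each doctor takes at most one position and the
hospital side has a matroid constraint. He later extended this to matroid
constraints on both sides~\cite{K26}.

The algorithm of \cite{K22} is centralized. It starts from the first choices of
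the doctors, remembers every rejection, and uses matroid intersection and
submodular function minimization. One of its steps, however, is a local
reaction. When a blocking edge closes a circuit of the matroid, the algorithm
rejects the \emph{tail} of this circuit, that is, all of its least preferred
edges \cite[Algorithm~2, Step~23]{K22}. We ask whether this reaction is enough
by itself. Start from an arbitrary matching, keep no record of the past, and let
blocking edges form one at a time, with an agent dropping edges only when its
constraint is violated. Can the market reach a strongly stable matching? Does it
matter that the whole tail is dropped, when dropping one edge would restore
feasibility?

We call an agent \emph{impartial} if it drops the whole tail, which may contain
the new edge. We call it \emph{replacing} if it keeps the new edge and drops one
old edge of the tail. The latter is the usual way to satisfy a blocking pair.
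For an agent without ties, the two rules coincide.

{\bf Our contribution.}
All the following results concern markets that have a strongly stable matching.
We allow an arbitrary graph with a matroid at each vertex.
\begin{itemize}
\item
If all agents are impartial, then a strongly stable matching can be reached from
every matching in $O(mr^2)$ steps, where $m$ is the number of edges and $r$ is
the size of a strongly stable matching. The same holds in the model of
\cite{K22} if the hospital side is impartial, and under either rule if every
agent takes at most one edge (Theorem~\ref{thm:main}).
\item
For a two-sided market, these assumptions say that each side consists of
impartial agents or consists of agents taking at most one edge. This cannot be
dropped. With replacing hospitals, one tie of length two and one hospital of
capacity two can make every strongly stable matching unreachable
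(Section~\ref{sec:trap}). A weakly stable matching remains reachable under every
combination of the rules (Theorem~\ref{thm:weak}).
\item
With replacing agents, it is NP-hard to decide whether some strongly stable
matching is reachable from a given matching, even for hospitals of capacity at
most two (Theorem~\ref{thm:np}). In the oracle model of \cite{K22}, a
deterministic algorithm for this question needs exponentially many queries
(Theorem~\ref{thm:oracle}).
\end{itemize}

{\bf Related work.}
Roth and Vande Vate~\cite{RV90} proved that, in a marriage market, every
matching leads to a stable one by satisfying blocking pairs. For two-sided
many-to-many markets, this was extended by Kojima and \"Unver~\cite{KU08} and by
Mill\'an and Pepa Risma~\cite{MP18}. Chung~\cite{C00} treated roommates
instances without odd rings, and Diamantoudi, Miyagawa, and Xue~\cite{DMX04}
treated all solvable roommates instances with strict preferences. Further
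extensions are listed in \cite{R24}. None of these papers deals with strong
stability under ties. Theorem~\ref{thm:main} contains the theorems of
\cite{RV90,DMX04}. For non-bipartite many-to-many markets it appears to be new
even with strict preferences and plain capacities, that is, for the stable
fixtures problem~\cite{IS07}. On the negative side, Hoefer and
Wagner~\cite{HW14} proved that it is NP-hard to decide whether a
\emph{prescribed} stable matching is reachable. In Theorem~\ref{thm:np}, any
strongly stable matching is an acceptable target. Rejecting tied applicants
together is a known policy in centralized admissions; see Bir\'o and
Kiselgof~\cite{BK15}.

Our proof follows the plan of \cite{DMX04}: add edges of a fixed stable matching
for as long as this helps, and then use one other blocking edge. Their measure
of progress, the number of edges shared with the fixed matching, does not work
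here, since one edge of that matching can push out another. We use the matroid
${\bf H}\langle F\rangle$ of \cite{K22} and a rank count in the spirit of
Fleiner's work on matroid kernels~\cite{F03}.

\section{Preliminaries}

We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. For standard
facts about matroids we refer to \cite{O11}. The closure operator and the rank
function of a matroid ${\bf M}$ are $\cl_{\bf M}$ and ${\sf r}_{\bf M}$. If $I$
is independent and $I+e$ is not, then $I+e$ contains a unique circuit $C$, the
\emph{fundamental circuit} of $e$. For $J\subseteq I$, we then have
$e\in\cl_{\bf M}(J)$ if and only if $C-e\subseteq J$.

\subsection{Problem formulation}

A \emph{market} consists of a finite undirected graph $G=(V,E)$ and the
following data. Parallel edges are allowed and self-loops are not. For
$F\subseteq E$, let $F(v)$ be the set of edges of $F$ incident to $v$. Each
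vertex $v$ has a complete and transitive relation $\succsim_v$ on $E(v)$, with
strict part $\succ_v$ and indifference $\sim_v$. It also has a matroid
${\bf M}_v$ on $E(v)$, given by an independence oracle, in which every single
edge is independent. We write $\cl_v$ for its closure operator. A vertex has
\emph{unit demand} if its matroid has rank at most one. Let $m:=|E|\ge 1$.

A set $\mu\subseteq E$ is a \emph{matching} if $\mu(v)$ is independent in
${\bf M}_v$ for every $v$. If $\mu(v)$ is a single edge, we identify it with
that edge. Let $v$ be an end of an edge $e\notin\mu$. If $\mu(v)+e$ is
dependent, let ${\sf C}_v(e,\mu)$ be the fundamental circuit of $e$, and define
its tail by
\[
{\sf T}_v(e,\mu):=\{f\in{\sf C}_v(e,\mu)\mid
g\succsim_v f\text{ for all }g\in{\sf C}_v(e,\mu)\}.
\]
The edge $e$ \emph{weakly} (resp.\ \emph{strongly}) \emph{blocks $\mu$ on $v$}
if $\mu(v)+e$ is independent, or if $e\succsim_v f$ (resp.\ $e\succ_v f$) for
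some $f\in{\sf C}_v(e,\mu)-e$. It is a \emph{blocking edge} if it weakly blocks
$\mu$ on both ends and strongly blocks $\mu$ on at least one. A matching is
\emph{strongly stable} if it has no blocking edge, and \emph{weakly stable} if
no edge strongly blocks it on both ends.

The model of \cite{K22} is the case in which one vertex $H$ represents the whole
hospital side, and every edge joins $H$ to a unit-demand vertex, called a
doctor.

Every vertex is designated as impartial or replacing. A \emph{step} from $\mu$
\emph{resolves} a blocking edge $e$ as follows. An end $v$ of $e$ discards
nothing if $\mu(v)+e$ is independent. Otherwise,
\begin{itemize}
\item if $v$ is impartial, it discards all the edges of ${\sf T}_v(e,\mu)$;
\item if $v$ is replacing, it discards one edge of ${\sf T}_v(e,\mu)-e$, and
every choice is allowed.
\end{itemize}
The set ${\sf T}_v(e,\mu)-e$ is non-empty because $e$ weakly blocks $\mu$ on
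$v$. The next matching is $\mu+e$ minus the discarded edges. As in the
definition of a blocking edge, each end judges $\mu+e$ without regard to what
the other end discards; Appendix~\ref{app:variants} discusses this convention.
A \emph{path} is a sequence of steps. A vertex without ties may be regarded as
either impartial or replacing.

Our positive result holds under each of the following conditions.
\begin{itemize}
\item[\bf (C1)] Every vertex is impartial.
\item[\bf (C2)] Every vertex has unit demand.
\item[\bf (C3)] $G$ is bipartite, the vertices on one side have unit demand, and
the vertices on the other side are impartial.
\end{itemize}
Under (C3), we merge the second side into a single impartial vertex $H$. Its
matroid is the direct sum of the given matroids, and its preference is any
common extension of the given preferences. A circuit of a direct sum lies in one
summand, so blocking edges and steps do not change. We call the other vertices
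doctors.

For $F\subseteq E$ and $e\in E(v)$, define
\[
F_v^{\succsim}(e):=\{f\in F(v)\mid f\succsim_v e\},\qquad
F_v^{\succ}(e):=\{f\in F(v)\mid f\succ_v e\}.
\]
We say that $F$ \emph{covers} $e$ at $v$ if $e\in\cl_v(F_v^{\succsim}(e))$, and
that $F$ \emph{strictly covers} $e$ at $v$ if $e\in\cl_v(F_v^{\succ}(e))$. An
edge $e\notin\mu$ weakly blocks $\mu$ on $v$ exactly when $\mu$ does not
strictly cover it at $v$. It strongly blocks $\mu$ on $v$ exactly when $\mu$
does not cover it at $v$. Hence a strongly stable matching $\sigma$ has the
following property.
\begin{itemize}
\item[\bf (S)] Every edge is strictly covered by $\sigma$ at some end, or is
covered by $\sigma$ at both ends.
\end{itemize}

\subsection{Basics of matroids}

Fix a vertex $v$ and a set $U\subseteq E(v)$. Let $T_1,T_2,\dots,T_k$ be the
indifference classes of $U$ from best to worst, and let
$U_i:=T_1\cup\dots\cup T_i$ and $U_0:=\emptyset$. Following \cite{K22}, let
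${\bf M}_v\langle U\rangle$ be the direct sum of the matroids
$({\bf M}_v|U_i)/U_{i-1}$ for $i=1,\dots,k$. By the formula for closure in a
contraction, for $J\subseteq U$ and $e\in U$,
\begin{equation}\label{eq:closure}
e\in\cl_{{\bf M}_v\langle U\rangle}(J)
\iff
e\in\cl_v\big(U_v^{\succ}(e)\cup J_v^{\succsim}(e)\big).
\end{equation}
In particular, $e$ is a loop of ${\bf M}_v\langle U\rangle$ if $U$ strictly
covers $e$ at $v$.

Let $>_v$ be a linear order on $E(v)$ such that $e\succ_v f$ implies $e>_v f$.
The \emph{greedy base} of $U$ is
\[
{\sf B}_v(U):=\big\{e\in U\mid e\notin\cl_v(\{f\in U\mid f>_v e\})\big\}.
\]

\begin{lemma}\label{lem:greedy}
The greedy base has the following properties.
\begin{enumerate}
\item[(1)] ${\sf B}_v(U)$ is a base of ${\bf M}_v|U$ and of
${\bf M}_v\langle U\rangle$.
\item[(2)] The $>_v$-least edge of a circuit contained in $U$ is not in
${\sf B}_v(U)$.
\item[(3)] If $U'\subseteq U$, then ${\sf B}_v(U)\cap U'\subseteq{\sf B}_v(U')$.
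\item[(4)] $|{\sf B}_v(U)\setminus{\sf B}_v(U+e)|\le 1$ for every $e\in E(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set ${\sf B}_v(U)$ is the output of the greedy algorithm, so its
intersection with $U_i$ is a base of ${\bf M}_v|U_i$ for every $i$. This gives
(1). Statements (2) and (3) are immediate from the definition. Statement (4)
holds because ${\sf B}_v(U+e)-e\subseteq{\sf B}_v(U)$ by (3) and
$|{\sf B}_v(U+e)|\ge|{\sf B}_v(U)|$ by (1).
\end{proof}

\section{Algorithm}\label{sec:algorithm}

In Sections~\ref{sec:algorithm} and~\ref{sec:correctness}, we fix a strongly
stable matching $\sigma$ and put $r:=|\sigma|\ge1$. The algorithm uses $\sigma$
as a guide to construct a path from a given matching. The path may end at a
strongly stable matching other than $\sigma$.

\subsection{Subroutine}

Choose each order $>_v$ so that, within every indifference class, the edges of
$\sigma$ are above the other edges. This choice has the following consequence.
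\begin{itemize}
\item[\bf (G)] If $x\notin\sigma$ and $\sigma$ covers $x$ at $v$, then
$x\notin{\sf B}_v(U)$ whenever $\sigma(v)\subseteq U\subseteq E(v)$.
\end{itemize}

Let $\mu$ be a matching. An edge is \emph{safe for $\mu$} if it belongs to
${\sf B}_v(\mu(v)\cup\sigma(v))$ for both of its ends $v$. By (S) and (G), every
safe edge belongs to $\sigma$. We say that $\mu$ is \emph{settled} if no
blocking edge for $\mu$ is safe for $\mu$.

Suppose that $s$ is a safe blocking edge, and that $\mu(v)+s$ is dependent at an
end $v$. By Lemma~\ref{lem:greedy}(2), the $>_v$-least edge of
${\sf C}_v(s,\mu)$ is not safe. Thus it lies in ${\sf T}_v(s,\mu)-s$. A
\emph{safe step} resolves $s$ and lets each replacing end discard this least
edge. An impartial end discards it as well. The subroutine {\sc Settle} performs
safe steps until the matching is settled.

\begin{lemma}\label{lem:length}
A safe step from $\mu$ to $\mu'$ satisfies
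$\mu'\setminus\sigma\subseteq\mu\setminus\sigma$. A path in which all but at
most $q$ steps are safe has length at most $(m+4q+1)(r+1)$. In particular,
{\sc Settle} terminates.
\end{lemma}
\begin{proof}
The first statement holds because safe edges belong to $\sigma$. Let $a(\mu)$ be
the number of edges of $\mu$ that are not safe for $\mu$. A safe step does not
enlarge $\mu\cup\sigma$, so safe edges remain safe by
Lemma~\ref{lem:greedy}(3). Hence a safe step does not increase $a$, and it
decreases $a$ if it discards anything.

An arbitrary step adds at most one edge $e$ to $\mu\cup\sigma$. By
Lemma~\ref{lem:greedy}(3) and (4), at most two safe edges cease to be safe, one
for each end of $e$. Counting $e$ itself, $a$ increases by at most three.

Since $a\le m$ initially, at most $m+3q$ safe steps discard something. Every
other safe step just adds an edge of $\sigma$, so at most $r$ of them are
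consecutive. The bound follows.
\end{proof}

\subsection{Description of the algorithm}

We measure progress by a weight on the edges outside $\sigma$. For an edge $x$
and an end $v$ of $x$, let $\pi_v(x):=|E_v^{\succ}(x)|$. For
$x\in E\setminus\sigma$, let ${\sf key}(x)$ be the lexicographically smallest
pair $(\pi_u(x),\pi_w(x))$, where $(u,w)$ ranges over the orderings of the ends
of $x$ such that $\sigma$ covers $x$ at $u$. Such an ordering exists by (S).
Define
\[
\varphi(x):=m+|\{y\in E\setminus\sigma\mid{\sf key}(y)<{\sf key}(x)\}|,
\qquad
\Phi(\mu):=\sum_{x\in\mu\setminus\sigma}\varphi(x).
\]
Safe steps do not increase $\Phi$. Since $m\le\varphi(x)<2m$, we also have the
following fact.
\begin{itemize}
\item[\bf (P)] Let $X:=\mu\setminus\sigma$, $f\in X$, and
$e\in E\setminus(\mu\cup\sigma)$. If $\mu'\setminus\sigma$ is a proper subset of
$X$ or a proper subset of $X+e-f$, then $\Phi(\mu')<\Phi(\mu)$.
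\end{itemize}

A \emph{round} is a path from a settled matching to a settled matching with a
smaller value of $\Phi$, in which all but at most three steps are safe. The
algorithm is as follows.
\begin{description}
\item[Step 1.] Apply {\sc Settle} to the given matching.
\item[Step 2.] While the current matching has a blocking edge, follow a round
that starts at it.
\end{description}
Lemma~\ref{lem:round} below constructs the rounds needed in Step~2.

\section{Correctness}\label{sec:correctness}

The aim of this section is the following pair of theorems.

\begin{theorem}\label{thm:main}
Assume that a market has a strongly stable matching $\sigma$ of size $r$ and
satisfies (C1), (C2), or (C3). Then from every matching there is a path of
length $O(mr^2)$ to a strongly stable matching. Given $\sigma$, such a path can
be found in polynomial time.
\end{theorem}

There are finitely many matchings. Thus, under the assumptions of
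Theorem~\ref{thm:main}, every time-homogeneous Markov chain whose transitions
are the possible steps, each with positive probability, reaches a strongly
stable matching with probability one.

\begin{theorem}\label{thm:weak}
Assume that a market has a strongly stable matching $\sigma$ of size $r$.
Whichever vertices are impartial, from every matching there is a path of length
$O(mr^2)$ to a weakly stable matching $\mu$ such that
$\cl_v(\mu(v))=\cl_v(\sigma(v))$ for every vertex $v$.
\end{theorem}

We first describe settled matchings. In the next three lemmas, $\mu$ is a
settled matching, and
\[
U:=\mu\cup\sigma,\qquad X:=\mu\setminus\sigma,\qquad
B_v:={\sf B}_v(U(v)),\qquad {\bf N}_v:={\bf M}_v\langle U(v)\rangle.
\]
Let $L_v$ be the set of edges $x\in X(v)$ such that $x\in B_w$, where $w$ is the
other end of $x$. By (G), $\sigma$ does not cover such an edge at $w$. By (S),
$\sigma$ therefore strictly covers it at $v$. In particular, the edges of $L_v$
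are loops of ${\bf N}_v$.

\begin{lemma}\label{lem:count}
For every vertex $v$, we have $\cl_v(\mu(v))=\cl_v(\sigma(v))$, and
$\mu(v)\setminus L_v$ is independent in ${\bf N}_v$. In particular, $|\mu|=r$.
\end{lemma}
\begin{proof}
Let $\lambda:=\sum_v|L_v|=\sum_v|B_v\setminus\sigma|$, and let $k$ be the number
of edges of $\sigma$ that are not safe for $\mu$. Since $|\sigma(v)|\le|B_v|$
for every $v$,
\begin{equation}\label{eq:upper}
2r=\sum_v|\sigma(v)|\le\sum_v|B_v|\le\lambda+2r-k.
\end{equation}
Hence $k\le\lambda$.

Define $A_v:=B_v\setminus\cl_{{\bf N}_v}(\mu(v))$. The set $B_v$ is independent
in ${\bf N}_v$, the edges of $L_v\subseteq\mu(v)$ are loops of ${\bf N}_v$, and
$|\mu(v)|\le|B_v|$. Therefore
\begin{equation}\label{eq:lower}
|A_v|\ge|B_v|-{\sf r}_{{\bf N}_v}(\mu(v))\ge|B_v|-|\mu(v)|+|L_v|\ge|L_v|.
\end{equation}
Let $s\in A_v$, and let $w$ be its other end. Then $s\in\sigma\setminus\mu$. By
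\eqref{eq:closure}, $\mu$ does not cover $s$ at $v$, so $s$ strongly blocks
$\mu$ on $v$. If $s$ belonged to $B_w$, then $\mu$ would not strictly cover $s$
at $w$, and $s$ would be a safe blocking edge. Thus $s\notin B_w$. This shows
that the sets $A_v$ are pairwise disjoint and consist of edges of $\sigma$ that
are not safe. Consequently,
\[
\lambda\le\sum_v|A_v|\le k\le\lambda,
\]
and equality holds throughout \eqref{eq:upper} and \eqref{eq:lower}.

It follows that $|\mu(v)|=|B_v|=|\sigma(v)|$, so $\mu(v)$ and $\sigma(v)$ are
both bases of ${\bf M}_v|U(v)$. It also follows that
${\sf r}_{{\bf N}_v}(\mu(v))=|\mu(v)\setminus L_v|$. Since $L_v$ consists of
loops, $\mu(v)\setminus L_v$ is independent in ${\bf N}_v$.
\end{proof}

The next lemma shows that every step from a settled matching discards an edge
outside $\sigma$.

\begin{lemma}\label{lem:victim}
Every blocking edge $e$ for $\mu$ has an end $u$ such that $\sigma$ covers $e$
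at $u$, the set $\mu(u)+e$ is dependent, and ${\sf T}_u(e,\mu)-e\subseteq L_u$.
\end{lemma}
\begin{proof}
If $\sigma$ strictly covers $e$ at some end, let $u$ be that end. Otherwise
$\sigma$ covers $e$ at both ends, and we let $u$ be an end on which $e$ strongly
blocks $\mu$. In both cases $e\in\cl_u(\sigma(u))=\cl_u(\mu(u))$ by
Lemma~\ref{lem:count}, so $C:={\sf C}_u(e,\mu)$ is defined.

Let $f\in{\sf T}_u(e,\mu)-e$. We have $e\succsim_u f$ in the first case and
$e\succ_u f$ in the second. In both cases,
$e\in\cl_u(\sigma_u^{\succ}(f))$. All edges of $C$ are at least as good as $f$,
and thus
\[
f\in\cl_u(C-f)\subseteq
\cl_u\big(U_u^{\succ}(f)\cup(\mu-f)_u^{\succsim}(f)\big).
\]
By \eqref{eq:closure}, $f\in\cl_{{\bf N}_u}(\mu(u)-f)$. In ${\bf N}_u$, the set
$\mu(u)$ is the union of an independent set and the set $L_u$ of loops. Hence
$f\in L_u$.
\end{proof}

\begin{lemma}\label{lem:step}
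Let $e$ be a blocking edge for $\mu$, let $u$ be the end given by
Lemma~\ref{lem:victim}, and let $v$ be the other end. Let $\mu_1$ be obtained by
resolving $e$, and let $f\ne e$ be an edge discarded by $u$. Then $f\in L_u$ and
$\mu_1\setminus\sigma\subseteq X+e-f$. Moreover, $\Phi(\mu_1)<\Phi(\mu)$ unless
both of the following hold.
\begin{itemize}
\item[\bf (E1)] $e\notin\sigma$, $e\sim_u f$, and $u$ is replacing.
\item[\bf (E2)] If $v$ is also an end of $f$, then $f\succsim_v e$.
\end{itemize}
\end{lemma}
\begin{proof}
The first statement follows from Lemma~\ref{lem:victim}. If $e\in\sigma$, then
$\mu_1\setminus\sigma\subseteq X-f$. The same holds if $e\sim_u f$ and $u$ is
impartial, since $u$ then discards $e$. In these cases $\Phi$ decreases.

It remains to consider $e\notin\sigma$ in the case $e\succ_u f$, and in the case
where $e\sim_u f$ and (E2) fails. Let $w$ be the end of $f$ other than $u$.
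Since $f\in L_u$, $\sigma$ does not cover $f$ at $w$. Since $\sigma$ covers $e$
at $u$, we obtain
\[
{\sf key}(e)\le(\pi_u(e),\pi_v(e))<(\pi_u(f),\pi_w(f))={\sf key}(f).
\]
Thus $\varphi(e)<\varphi(f)$, and $\Phi$ decreases.
\end{proof}

\begin{lemma}\label{lem:round}
Assume (C1), (C2), or (C3). From every settled matching that has a blocking
edge, there is a round, and it can be found in polynomial time.
\end{lemma}

The proof of Lemma~\ref{lem:round} is postponed to Section~\ref{sec:round}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:round}, Step~2 can always be carried out. A settled matching
has $r$ edges, so its value of $\Phi$ is a non-negative integer below $2mr$.
Hence the algorithm reaches a strongly stable matching after fewer than $2mr$
rounds. Lemma~\ref{lem:length} with $q=6mr$ bounds the length of the path. Safe
steps are found by computing greedy bases, so the running time is polynomial.
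\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Apply {\sc Settle}. While some edge $e$ strongly blocks the current matching on
both ends, resolve $e$ and apply {\sc Settle} again. Such an edge violates (E1),
so each repetition is a round by Lemma~\ref{lem:step}. The length is bounded as
above. The final matching is weakly stable and settled, and
Lemma~\ref{lem:count} gives the statement on closures.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:round}

Let $\mu$ be a settled matching with a blocking edge. It suffices to reach some
matching with a smaller value of $\Phi$ using at most three steps that are not
safe, because we can then apply {\sc Settle}.

Choose a blocking edge $e$, taking it from $\sigma$ if possible. Let
$u,v,f,\mu_1$ be as in Lemma~\ref{lem:step}, and let $\mu_2$ be obtained from
$\mu_1$ by {\sc Settle}. If $\Phi(\mu_2)<\Phi(\mu)$, we are done. Assume
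otherwise. Then (E1) and (E2) hold, and (P) gives
\begin{equation}\label{eq:same}
\mu_1\setminus\sigma=\mu_2\setminus\sigma=X+e-f.
\end{equation}
By (E1), no edge of $\sigma$ is a blocking edge for $\mu$, and $e$ strongly
blocks $\mu$ on $v$. Condition (E1) is impossible under (C1), so two cases
remain.
\begin{description}
\item[Case A.] The market satisfies (C2).
\item[Case B.] The market satisfies (C3).
\end{description}

\subsubsection{Case A}

We derive a contradiction. Let $w$ be the end of $f$ other than $u$. If $w=v$,
then $\mu(v)=f$ and hence $e\succ_v f$, contrary to (E2). Thus $w\ne v$.

Let $W$ and $W_2$ be the sets of ends of the edges in $\mu\setminus\sigma$ and
in $\mu_2\setminus\sigma$, respectively. By Lemma~\ref{lem:count}, the matchings
$\mu$, $\mu_2$, and $\sigma$ match the same vertices. Hence $W$ is also the set
of ends of the edges in $\sigma\setminus\mu$, and $W_2$ is the set of ends of
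the edges in $\sigma\setminus\mu_2$. Since the edges of $\sigma$ are disjoint,
$|W\setminus W_2|$ is even. But \eqref{eq:same} gives $W\setminus W_2=\{w\}$.

\subsubsection{Case B}

Since $u$ is replacing, $u$ is a doctor and $v=H$. By Lemma~\ref{lem:count}, the
matchings $\mu$, $\mu_2$, and $\sigma$ match the same doctors. Call a matched
doctor $d$ \emph{low} if $\sigma(d)\succ_d\mu(d)$. Since $f\in L_u$, the doctor
$u$ is low. Define
\[
S:=\{\sigma(d)\mid d\text{ is low}\},\qquad
Y:=\{\mu(d)\mid d\text{ is low}\}.
\]
We will make room at $H$ for an edge of $S$.

\begin{lemma}\label{lem:low}
Some edge $s\in S$ satisfies $s\notin\cl_H(\mu-f)$.
\end{lemma}
\begin{proof}
Suppose that $S\subseteq\cl_H(\mu-f)$, and let
$B:={\sf B}_H((\mu\cup\sigma)-f)$. Since $f\notin\sigma$, we have $|B|\ge r$.

An edge $s\in S$ strongly blocks $\mu$ on its doctor but is not a blocking edge.
So all other edges of ${\sf C}_H(s,\mu)$ are strictly better than $s$ for $H$.
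By our supposition, this circuit avoids $f$. Hence $s\notin B$ by
Lemma~\ref{lem:greedy}(2).

An edge $x\in X\setminus Y$ is not strictly covered by $\sigma$ at its doctor.
By (S), $\sigma$ covers it at $H$, and $x\notin B$ by (G).

Thus $B\subseteq(\sigma\setminus S)\cup(Y-f)$. Since $f\in Y$ and $|S|=|Y|$,
this set has only $r-1$ edges, a contradiction.
\end{proof}

A matched doctor without an edge outside $\sigma$ has her edge of $\sigma$.
Therefore \eqref{eq:same} implies $\mu_2=\mu+e-f$. By Lemma~\ref{lem:count},
$\cl_H(\mu_2)=\cl_H(\mu)$. Hence $\mu+e=\mu_2+f$ contains a unique circuit $C$
of ${\bf M}_H$, and $e,f\in C$. Let $T$ be its tail. Since $e$ strongly blocks
$\mu$ on $H$ and $f\succsim_H e$ by (E2), neither $e$ nor $f$ belongs to $T$.
It follows that $\mu_1=\mu_2\setminus T$, and \eqref{eq:same} gives
$T\subseteq\sigma$.

The edge $f$ is a blocking edge for $\mu_2$, because $f\sim_u e$ and
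$f\notin T$. When it is resolved, $u$ discards $e$ and $H$ discards $T$. The
result is $\mu\setminus T$. So each of $\mu_2\setminus T$ and $\mu\setminus T$
can be reached from $\mu$ with at most two steps that are not safe.

Let $s=\sigma(d)$ be the edge given by Lemma~\ref{lem:low}. It is not in
$\mu+e$. The set $I:=(\mu+e)\setminus T$ is independent in ${\bf M}_H$, and
$I-e=\mu\setminus T$ and $I-f=\mu_2\setminus T$. If both of these sets spanned
$s$, then the fundamental circuit of $s$ in $I+s$ would avoid $e$ and $f$, and
we would have $s\in\cl_H(\mu-f)$. Hence $s\notin\cl_H(\nu)$ for some
$\nu\in\{\mu\setminus T,\ \mu_2\setminus T\}$.

Since $T\subseteq\sigma$, the set $\nu\setminus\sigma$ is $X$ or $X+e-f$, and
$d$ is matched in $\nu$. Her edge $\nu(d)$ is either $\mu(d)$ or, when $d=u$,
possibly the equally good edge $e$. Thus $\nu(d)\notin\sigma$ and
$s\succ_d\nu(d)$, so $s$ is a blocking edge for $\nu$. We go to $\nu$ and
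resolve $s$. This discards $\nu(d)$, and by (P) the resulting matching has a
smaller value of $\Phi$ than $\mu$. We have used at most three steps that are
not safe, and all the choices can be made in polynomial time.
Lemma~\ref{lem:round} is proved. \qed

\section{Hardness}\label{sec:hardness}

In this section, every vertex is replacing. The graph is a simple bipartite
graph between doctors and hospitals, and the doctors have unit demand and strict
preferences. A hospital has \emph{capacity} $c$ if its independent sets are the
sets of at most $c$ edges. We write preferences as lists of neighbors. Taking
the direct sum over the hospitals turns such a market into an instance of the
model of \cite{K22} with the same steps.

\subsection{A small example}\label{sec:trap}

There are doctors $d,d',y$, a hospital $g$ of capacity one, and a hospital $z$
of capacity two. The preferences are
\begin{equation}\label{eq:trap}
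d,d'\colon g\succ z,\qquad y\colon z\succ g,\qquad
g\colon y\succ d\sim d',\qquad z\colon d\succ d'\succ y.
\end{equation}
The matching $\{(d,z),(d',z),(y,g)\}$ is strongly stable.

Call a matching \emph{trapped} if $g$ holds $d$ or $d'$, and $z$ holds $y$. In a
trapped matching, $y$ and the doctor at $g$ have their first choices, so only
the third doctor can be in a blocking edge. She does form a blocking edge with
$g$, so the matching is not strongly stable. If she goes to $g$, she replaces
the doctor there. If she goes to $z$, she takes the free seat. In both cases the
matching remains trapped. Hence no strongly stable matching is reachable from a
trapped matching.

\subsection{Capacity constraints}

Let {\sc Reach} be the following problem. We are given a market in which every
vertex is replacing, a strongly stable matching $\sigma$, and a matching
$\mu_0$. The task is to decide whether there is a path from $\mu_0$ to some
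strongly stable matching.

\begin{theorem}\label{thm:np}
{\sc Reach} is NP-hard, even if the doctors have unit demand and strict
preferences, every hospital has capacity one or two, and every tie has length
two.
\end{theorem}
\begin{proof}
We reduce from 3-SAT. For each clause $j$, take a copy
$d_j,d'_j,y_j,g_j,z_j$ of \eqref{eq:trap}. For each of the two literals $\ell$
of each variable, add doctors $a_\ell,b_\ell,c_\ell$ and hospitals
$h_\ell,p_\ell,q_\ell$ of capacity one. Writing $\bar\ell$ for the negation of
$\ell$, their preferences are
\[
\begin{array}{lll}
a_\ell\colon p_\ell\succ h_\ell\succ q_\ell\succ p_{\bar\ell},\quad &
b_\ell\colon p_\ell, & c_\ell\colon h_\ell,\\[2pt]
h_\ell\colon c_\ell\succ a_\ell\succ\cdots, &
p_\ell\colon a_{\bar\ell}\succ b_\ell\succ a_\ell,\quad &
q_\ell\colon a_\ell.
\end{array}
\]
The list of $h_\ell$ continues with the doctors $d_j$ whose clause contains
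$\ell$, in any strict order. Each $d_j$ ranks the hospitals $h_\ell$ of her
literals above $g_j$, in any strict order. Over all $\ell$ and $j$, let
\begin{align*}
\mu_0&:=\{(a_\ell,h_\ell),(b_\ell,p_\ell),(d_j,g_j),(d'_j,z_j),(y_j,z_j)\},\\
\sigma&:=\{(a_\ell,q_\ell),(b_\ell,p_\ell),(c_\ell,h_\ell),
(d_j,z_j),(d'_j,z_j),(y_j,g_j)\}.
\end{align*}
Whenever a doctor prefers a hospital to her position in $\sigma$, that hospital
is filled with doctors whom it strictly prefers to her. Thus $\sigma$ is
strongly stable.

Suppose that there is a satisfying assignment, and select a true literal in each
clause. For each true literal $\ell$, first resolve
\[
(c_{\bar\ell},h_{\bar\ell}),\quad(a_{\bar\ell},p_\ell),\quad
(a_{\bar\ell},q_{\bar\ell}),\quad(a_\ell,p_\ell)
\]
in this order. The third step empties $p_\ell$, and the fourth empties $h_\ell$.
Next resolve $(d_j,h_\ell)$ for the clauses $j$ that selected $\ell$, from worst
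to best in the list of $h_\ell$. Then resolve $(c_\ell,h_\ell)$,
$(b_\ell,p_\ell)$, and $(a_\ell,q_\ell)$. After all true literals have been
processed, every $d_j$ is unmatched and every $g_j$ is empty. Resolving
$(d_j,z_j)$ and $(y_j,g_j)$ for each $j$ leads to $\sigma$.

Conversely, fix a path from $\mu_0$ to a strongly stable matching. Call $\ell$
\emph{open} if $h_\ell$ is empty at some time. Suppose that both literals of a
variable are open. Consider the first step that discards one of the two edges
$(a_\ell,h_\ell)$ and $(a_{\bar\ell},h_{\bar\ell})$, and name the literals so
that it discards $(a_\ell,h_\ell)$. Until this step $a_{\bar\ell}$ has stayed at
$h_{\bar\ell}$. So $b_\ell$ has stayed at $p_\ell$, and $(a_\ell,p_\ell)$ is not
a blocking edge. The step must therefore resolve $(c_\ell,h_\ell)$. This edge is
the unique first choice of both its ends and is never discarded. Hence $\ell$ is
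not open, a contradiction. It follows that some assignment makes all open
literals true.

If $\ell$ is not open, then the doctor at $h_\ell$ changes only when a better
one replaces her, so no $d_j$ ever enters $h_\ell$. Thus, if clause $j$ has no
open literal, the argument of Section~\ref{sec:trap} shows that its copy of
\eqref{eq:trap} stays trapped along the whole path. The last matching then has a
blocking edge, which is impossible. So the assignment satisfies every clause.
\end{proof}

\subsection{Matroid constraints}

\begin{theorem}\label{thm:oracle}
For every $k\ge2$, every deterministic algorithm for {\sc Reach} makes at least
$\binom{2k-2}{k-1}$ independence queries on some market with $3k$ doctors and
two hospitals.
\end{theorem}
\begin{proof}
The doctors are $d_1,\dots,d_{2k}$ and $y_1,\dots,y_k$, and the hospitals are
$g$ and $z$. Put $D:=\{d_1,\dots,d_{2k}\}$. The preferences are
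\[
\begin{array}{ll}
d_i\colon g\succ z,\qquad &
g\colon y_1\succ\dots\succ y_k\succ d_1\sim\dots\sim d_{2k},\\[2pt]
y_i\colon z\succ g, &
z\colon d_1\succ\dots\succ d_{2k}\succ y_k\succ\dots\succ y_1.
\end{array}
\]
The hospital $g$ has capacity $k$. To define the matroid of $z$, identify its
edges with doctors. For $j=0,\dots,k-1$, choose $A_j\subseteq D$ of size $k+j$
such that $A_j\cap\{d_1,d_2\}$ is $\{d_1\}$ for even $j$ and $\{d_2\}$ for odd
$j$. Let $C_j:=A_j\cup\{y_{j+1},\dots,y_k\}$. These sets have size $2k$, and
$|C_i\cup C_j|\ge2k+2$ for $i\ne j$.

Let the dependent sets of ${\bf Z}(A_0)$ be $C_0,\dots,C_{k-1}$ and all sets of
more than $2k$ doctors. Let ${\bf Z}$ be defined in the same way, with $C_0$
omitted. In both cases, the union of two distinct minimal dependent sets has at
least $2k+2$ elements, so it stays dependent when one element is removed. Thus
both are matroids. With either matroid, the matching $\sigma$ that sends $D$ to
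$z$ and all $y_i$ to $g$ is strongly stable. Let $\mu_0$ send $d_1,\dots,d_k$ to
$g$ and all $y_i$ to $z$.

With ${\bf Z}$, the answer is no. Indeed, suppose that $g$ holds $k$ doctors of
$D$ and $z$ holds all $y_i$. Only the other $k$ doctors of $D$ are in blocking
edges, and each of them forms one with $g$. Together with all $y_i$, they form
an independent set of ${\bf Z}$, so $z$ discards nothing. Hence every step
preserves this situation.

With ${\bf Z}(A_0)$, the answer is yes. We proceed in stages $j=0,\dots,k-1$. At
the start of stage $j$, the hospital $g$ holds $y_1,\dots,y_j$ and $k-j$ doctors
of $D$, while $y_{j+1},\dots,y_k$ are at $z$. First bring the $k-j$ doctors of
$D\setminus A_j$ to $g$, letting each newcomer replace a doctor of $A_j$. Then
bring the unmatched doctors of $A_j$ to $z$. The last one closes the circuit
$C_j$, and $z$ discards $y_{j+1}$. Resolving $(y_{j+1},g)$ ends the stage. After
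the last stage, the only unmatched doctor goes to $z$, and we reach $\sigma$.

Fix $A_1,\dots,A_{k-1}$. There are $\binom{2k-2}{k-1}$ choices of $A_0$, and the
oracles of ${\bf Z}$ and ${\bf Z}(A_0)$ differ only on $C_0$. An algorithm
running on ${\bf Z}$ must therefore make a separate query for each choice.
\end{proof}

\section{Conclusion}

In a market that has a strongly stable matching, discarding the whole tail of a
fundamental circuit always leaves a short path to strong stability, whereas
discarding a single edge may leave none. Our bound concerns the existence of a
short path. Random steps can take exponential time even in marriage markets with
strict preferences~\cite{AGMRV11}. We do not know whether the bound in
Theorem~\ref{thm:main} can be reduced to $O(r)$, or whether {\sc Reach} belongs
to NP.

\appendix

\section{Variants of a Step}\label{app:variants}

We consider the model of \cite{K22} with an impartial hospital side $H$ and
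replacing doctors. There are two natural ways in which one end of a blocking
edge $e$ could take the decision of the other end into account.

First, suppose that the doctor $d$ of $e$ discards nothing when $H$ discards
$e$. The step then leads to $\mu\setminus T$, where $T:={\sf T}_H(e,\mu)$.
Theorem~\ref{thm:main} remains true for this variant. A safe step of this kind
still discards an edge of $\mu$ that is not safe, so Lemma~\ref{lem:length} is
unchanged. Lemma~\ref{lem:step} is affected only if $u=d$ and $e\in T$. In this
case $e\succ_d f$, where $f:=\mu(d)\in L_d$. If $f\in T$, then $\Phi$ decreases.
Otherwise $e$ is a blocking edge for $\mu\setminus T$, and $H$ has room for it.
Resolving $e$ a second time discards $f$, and $\Phi$ falls below $\Phi(\mu)$ as
in Lemma~\ref{lem:step}. Finally, in Case~B the hospital side keeps the new edge
in each of the steps that resolve $e$, $f$, and $s$, so these steps are
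unchanged.

Second, suppose that $H$ discards nothing when $\mu+e-\mu(d)$ is independent.
Then Theorem~\ref{thm:main} fails. Let a doctor $d$ have edges $e\sim_d e'$, and
let a doctor $y$ have edges $f\succ_y f'$. Let the independent sets of $H$ be
the sets of at most two edges, and let $f'\succ_H e\sim_H e'\succ_H f$. The
matching $\{e,f'\}$ is strongly stable. The only blocking edge for $\{e,f\}$ is
$e'$, and the only blocking edge for $\{e',f\}$ is $e$. In this variant, the
market alternates between these two matchings forever.

\end{document}
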